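# A CUBIC ORACLE BOUND FOR THE CHOICE OF BOOTSTRAP SAMPLE SIZES FOR MAXIMA AND HEAVY TAILED SUMS

Claude

*Autonomous unpublished manuscript*

Consider the $m$ out of $n$ bootstrap for the maximum of a sample from a continuous distribution with finite endpoint. Suppose that the best $m$ has expected Kolmogorov error at most $r$, and that the law of the statistic is within $r$ of an exponential law. For $Cn^{-1/2}\le r\le n^{-1/3}$ we show that the minimax error in probability, over all estimators, is of order $nr^3/\log(enr^2)$. The rule of Bickel, Götze and van Zwet attains this order for all such $r$ at once. Over a Hölder ball of hazard rates of smoothness $s>1/2$, the unavoidable ratio of the error to that of the best $m$ has exact order $(n^{1/(2s+1)}/\log n)^{1/3}$. For positive sums with a stable limit of index $\alpha<1$, resampled with replacement at dyadic sizes, the cubic law holds up to a factor $n^{o(1)}$.

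*Keywords and phrases:* $m$ out of $n$ bootstrap, subsampling, oracle inequality, minimax lower bound, extremes, stable laws.

*AMS subject classifications:* 62G09, 62G32, 62C20.

## 1. Introduction

This paper asks how close a data-based choice of $m$ in the $m$ out of $n$ bootstrap (*moon bootstrap*) can come to the choice made with knowledge of the underlying distribution.

Let $X_1,\dots,X_n$ be i.i.d. with distribution $P$, and let $L_n(P)$ be the distribution function (d.f.) of a statistic $T_n(X_1,\dots,X_n;P)$. Let $\widehat L_m$ be its exact bootstrap estimate based on resamples of size $m$. With $d$ the Kolmogorov distance, put
$$
\Delta_m=d(\widehat L_m,L_n(P)),\qquad \widehat\Delta_m=d(\widehat L_m,\widehat L_{m/2}),\qquad \rho_n(P)=\min_{1\le m\le n}E_P\Delta_m .
$$
We call $\rho_n(P)$ the *oracle risk*. The rule of Bickel, Götze and van Zwet selects a minimizer $m^*$ of $\widehat\Delta_m$ over the even $m\in[2,n]$.

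Taking $m=o(n)$ repairs many failures of the bootstrap; see Bretagnolle (1983), Politis and Romano (1994) and Bickel, Götze and van Zwet (1997). Götze and Račkauskas (2001) argued that the error of $m^*$ is comparable to that of the oracle. They proved that $\widehat\Delta_m$ and $\Delta_m$ are stochastically equivalent along deterministic sequences $m(n)$, for fixed $P$ and under expansions with nonvanishing leading terms. Bickel and Sakov (2008) studied the rule on a geometric grid. They proved its consistency and, again for fixed $P$ and under expansions, its rate optimality. Simulations are reported in Dalitz and Lögler (2024). We are not aware of a bound on the error of $m^*$ that dispenses with expansions, or of a lower bound for competing rules.

In related problems, methods in the style of Lepski (1990) come within logarithmic factors of an oracle; see Spokoiny and Vial (2009), and Carpentier and Kim (2015) for the sharp $\log\log n$ loss in tail estimation. Those benchmarks require the bias to be small at all finer scales as well, so they can be much larger than $\rho_n(P)$. Brown, Low and Zhao (1997) showed that fixed-parameter comparisons with an ideal bandwidth can be misleading. Devroye and Lugosi (2000) showed that the ideal variable bandwidth of a kernel estimate cannot be matched.

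We determine what can be achieved relative to $\rho_n(P)$ itself for the sample maximum, an example treated in both analyses of the rule. Suppose that $\rho_n(P)\le r$ and that $L_n(P)$ is within $r$ of an exponential law, where $Cn^{-1/2}\le r\le n^{-1/3}$. Then the smallest error which can be guaranteed is of order
$$
\psi_n(r)=\frac{nr^3}{\log(enr^2)},
$$
and $m^*$ achieves it (Corollary 2.3). Thus no procedure is uniformly comparable to the oracle, and in this range none has a better guarantee than $m^*$. A polynomial loss persists under any finite degree of smoothness (Theorem 2.4), and along a subsequence for a fixed $P$ (Theorem 2.5).

The origin of the cube can be seen in the following example, where logarithms are ignored. A precise version is given in Section 4.

**Example 1.1.** Let $\theta$ be the right endpoint of $P$, and let $h\ll H\ll1$. Under $P_1$, let the hazard rate of $\theta-X_1$ be $1+\delta$ on $[0,H]$ and $1$ elsewhere. Under $P_0$, let it be $1+\delta$ on $[h,H]$ and $1$ elsewhere. The limit laws of $n(\theta-\max X_i)$ are exponential with rates $1+\delta$ and $1$.

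Under $P_0$ the size $m=1$ has error about $\delta H+n^{-1/2}$. Under $P_1$ the size $m\approx1/H$ has error about $(nH)^{-1/2}$. Both errors are of order $r$ if $H=1/(nr^2)$ and $\delta=nr^3$. But if $nh\delta^2$ is small, the sample cannot tell which of the two sizes is the right one.

Section 2 contains the results for maxima, Section 3 those for heavy tailed sums, and Section 4 the proofs. Throughout, $c,C$ are positive constants which may change from line to line, and $\inf_{\widetilde L}$ runs over all estimators of $L_n(P)$, whether based on resampling or not.

## 2. Moon bootstrap for maxima

In this section $P$ is continuous with an unknown finite right endpoint $\theta$, and
$$
T_n=n(\theta-\widehat\theta),\qquad \widehat\theta=\max_{i\le n}X_i .
$$
This is the statistic of Example 2.2 in Götze and Račkauskas (2001), without the division by $\theta$. The estimate $\widehat L_m$ is the conditional d.f. of $m(\widehat\theta-\max_{i\le m}X_i^*)$. All results of this section hold for resampling with replacement and for resampling without replacement.

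Let $G_\gamma$ be the exponential d.f. with rate $\gamma$, and set
$$
\varepsilon_n(P)=\inf_{\gamma>0}d(L_n(P),G_\gamma),\qquad 
\mathcal P_n(r)=\{P:\ \rho_n(P)\le r,\ \varepsilon_n(P)\le r\}.
$$
The first result compares $m^*$ with the best $m$ for the observed sample.

**THEOREM 2.1.** *There is an absolute constant $C$ such that for all $n\ge2$, $r\ge\max\{n^{-1/2},\varepsilon_n(P)\}$ and $t\ge1$,*
$$
P\Big(\min_{m\le n}\Delta_m\le r,\ \ \Delta_{m^*}>Ct\,\psi_n(r)\Big)\le Ct^{-1/2}.
$$

**THEOREM 2.2.** *There are absolute constants $c,C$ such that for all large $n$ and $Cn^{-1/2}\le r\le n^{-1/3}$,*
$$
\inf_{\widetilde L}\sup_{P\in\mathcal P_n(r)}P\big(d(\widetilde L,L_n(P))\ge c\,\psi_n(r)\big)\ge 1/3 .
$$

Markov's inequality and the bound $\psi_n(ur)\le u^3\psi_n(r)$ for $u\ge1$ give the following corollary.

**COROLLARY 2.3.** *For every $\eta>0$ there is $C_\eta$ such that for all $n\ge2$ and $r\ge n^{-1/2}$,*
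$$
\sup_{P\in\mathcal P_n(r)}P\big(\Delta_{m^*}>C_\eta\psi_n(r)\big)\le\eta .
$$
*Hence $m^*$ attains the minimax rate on $\mathcal P_n(r)$ for every $r$ in the range of Theorem 2.2.*

At $r=n^{-1/3}$, the order which Götze and Račkauskas find for the uniform distribution, no estimator can guarantee an error of smaller order than $1/\log n$.

We next impose smoothness. Write $P=P_\lambda$ if
$$
P(\theta-X_1>x)=e^{-\Lambda(x)},\qquad \Lambda(x)=\int_0^x\lambda(y)\,dy,\quad x\ge0 .
$$
For $s>0$ and $j=\lceil s\rceil-1$, let $\|f\|_s$ be the sum of the sup norms of $f,\dots,f^{(j)}$ on $[0,\infty)$ and the Hölder constant of order $s-j$ of $f^{(j)}$. Put
$$
\mathcal H_s=\{P_\lambda:\ \|\lambda-1\|_s\le1/2,\ \theta\in\mathbb R\},\qquad R_n=\big(n^{1/(2s+1)}/\log n\big)^{1/3}.
$$

**THEOREM 2.4.** (i) *For every $s>0$ there is $c>0$ such that for all large $n$,*
$$
\inf_{\widetilde L}\sup_{P\in\mathcal H_s}P\big(d(\widetilde L,L_n(P))\ge cR_n\,\rho_n(P)\big)\ge1/3 .
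$$
(ii) *For $s>1/2$ and $\eta>0$ there are a data-based size $\widehat m$ and a constant $C$, both depending on $s$ and $\eta$, such that for all large $n$,*
$$
\sup_{P\in\mathcal H_s}P\big(\Delta_{\widehat m}>CR_n\,\rho_n(P)\big)\le\eta .
$$

The loss does not depend on letting $P$ vary with $n$.

**THEOREM 2.5.** *For every $s>0$ and every sequence of estimators $\widetilde L_n$ there is a fixed $P\in\mathcal H_s$ such that, for infinitely many $n$,*
$$
P\Big(d(\widetilde L_n,L_n(P))>\frac{n^{1/(6s+3)}}{\log n}\,\rho_n(P)\Big)>1/3 . \tag{2.1}
$$

**Remark 2.1.** These results do not contradict the theorems of Götze and Račkauskas (2001). For $s>1$ the distribution constructed for Theorem 2.5 has $\lambda'(0)=0$. Hence the coefficient $\beta_P$ of $1/m$ in the expansion of $L_m(P)$ vanishes, a case which their Theorem 2.3 excludes. Theorem 2.5 shows that no change of the rule can make it comparable to the oracle throughout the excluded case.

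**Remark 2.2.** The lower bounds also hold for the $L_2(\mu)$ distance used in that paper, for any probability measure $\mu$ with $\mu(0,\infty)>0$ and with constants depending on $\mu$. Indeed, this distance is at most $d$, and it separates $G_\gamma$ from $G_{\gamma'}$ by at least $c_\mu|\gamma-\gamma'|$ for $\gamma,\gamma'\in[1/2,3/2]$.

## 3. Moon bootstrap for heavy tailed sums

The cubic law also appears in the infinite variance setting of Athreya (1987). Fix $0<\alpha<1$, let $P$ be any distribution on $(0,\infty)$, and let
$$
T_n=n^{-1/\alpha}(X_1+\dots+X_n).
$$
We resample with replacement and restrict $m$ to powers of two, for the rule and the oracle alike. Here $G_\gamma$ is the one-sided stable law of $\sum_jU_j^{-1/\alpha}$, where $(U_j)$ is a Poisson process of intensity $\gamma$ on $(0,\infty)$. With these changes, define $\varepsilon_n(P)$ and $\mathcal P_n(r)$ as before.

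**THEOREM 3.1.** (i) *There is $C=C(\alpha)$ such that for all $n\ge2$, $r\ge\max\{n^{-1/2},\varepsilon_n(P)\}$ and $t\ge1$,*
$$
P\Big(\min_{m\le n}\Delta_m\le r,\ \ \Delta_{m^*}>Ct\,nr^3\Big)\le Ct^{-1/2}.
$$
(ii) *Let $r=n^{-a}$ with $1/3<a<1/2$, and let $\eta>0$. Then for all large $n$,*
$$
\inf_{\widetilde L}\sup_{P\in\mathcal P_n(r)}P\big(d(\widetilde L,L_n(P))\ge n^{1-\eta}r^3\big)\ge1/3 .
$$

## 4. Proofs

Put $\omega(u)=u/\log(eu)$ for $u\ge1$, so that $\psi_n(r)=r\,\omega(nr^2)$. The function $\omega$ is nondecreasing and satisfies $c\sqrt u\le\omega(u)\le u$ and $\omega(tu)\le t\omega(u)$ for $t\ge1$.

We begin with maxima. Call the numbers $\widehat\theta-X_i$ *gaps*, and let $S(x)$ be the fraction of gaps exceeding $x$. For resampling with replacement,
$$
1-\widehat L_m(a)=S(a/m)^m,\qquad a\ge0. \tag{4.1}
$$
The proof of Theorem 2.1 uses three lemmas.

**LEMMA 4.1.** *In both resampling schemes, $\widehat\Delta_m\ge m/(8n)$ and $d(\widehat L_m,G_\gamma)\ge m/(2n)$ almost surely. The two versions of $\widehat L_m$ are within $m/(2n)$ of each other. Consequently a change of scheme alters $\widehat\Delta_m$ by at most a factor $7$, and $d(\widehat L_m,G_\gamma)$ by at most a factor $2$.*

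*Proof.* Almost surely exactly one gap is zero. Without replacement, $\widehat L_m(0)=m/n$. With replacement, $\widehat L_m(0)=1-(1-1/n)^m\ge m/(2n)$, and $\widehat L_m(0)-\widehat L_{m/2}(0)=q(1-q)$, where $q=(1-1/n)^{m/2}\in[1/2,\,1-m/(4n)]$. This proves the lower bounds.

Complete the $D$ distinct indices of a resample drawn with replacement to a uniformly distributed set of $m$ indices. The maximum changes with probability $E(m-D)/m\le\binom m2/(nm)\le m/(2n)$. ∎

**LEMMA 4.2.** *Let $V:[0,\infty)\to[0,1]$ be nonincreasing and right continuous. Let $u>0$ and $w=\max\{u,1/u\}$. Suppose that for all $a\ge0$,*
$$
|V(2a)-V(a)^2|\le\epsilon,\qquad |V(a)^u-e^{-ua}|\le\epsilon .
$$
*Then $\sup_a|V(a)-e^{-a}|\le C\epsilon\,\omega(w)$.*

*Proof.* We may assume that $\epsilon\,\omega(w)$, and hence $\epsilon\sqrt w$, is smaller than a suitable absolute constant. The function $g(a)=|V(a)-e^{-a}|$ satisfies
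$$
g(2a)\le\epsilon+(V(a)+e^{-a})\,g(a). \tag{4.2}
$$
It suffices to prove the bound on $[0,4]$. Indeed, by monotonicity we then have $V(a)+e^{-a}\le1/2$ for $a\ge2$, and (4.2) extends the bound to $[0,\infty)$ by induction.

Suppose $u\ge1$, and put $b=1/(2\omega(u))$. For $a\le b$ we have $|(e^aV(a))^u-1|\le\epsilon\sqrt{eu}\le1/2$. Therefore $g(a)\le2\epsilon\sqrt{eu}/u\le4\epsilon$ on $[0,b]$. By (4.2), $g(2a)+\epsilon\le2(g(a)+\epsilon)$. Iterating gives $g\le40\epsilon/b=80\epsilon\,\omega(u)$ on $[0,4]$.

Suppose $u<1$, and put $\ell=\frac14\log w$. Raising to the power $w$ gives $g\le w\epsilon$, which suffices if $\ell<4$. Let $\ell\ge4$ and $a\le\ell$. Then $|(e^aV(a))^{1/w}-1|\le e\epsilon$, so
$$
D(a):=|\log V(a)+a|\le6w\epsilon\le\ell .
$$
Hence $V(a)\ge e^{-2\ell}=w^{-1/2}$. The first hypothesis now gives $|2\log V(a/2)-\log V(a)|\le2\epsilon\sqrt w$, and so
$$
D(a/2)\le D(a)/2+\epsilon\sqrt w,\qquad a\le\ell .
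$$
For $0<a\le4$ choose $j\ge0$ with $2^ja\in(\ell/2,\ell]$ and iterate $j$ times. This yields
$$
g(a)\le D(a)\le48w\epsilon/\ell+2\epsilon\sqrt w\le C\epsilon\,\omega(w).
$$
Right continuity covers $a=0$. ∎

The next lemma excludes large values of $m$ by a small ball estimate. Bauer and Reiß (2008) use this strategy for the analogous quasi-optimality rule in inverse problems.

**LEMMA 4.3.** *For resampling with replacement, any continuous $P$, $\epsilon>0$ and $M\ge2$,*
$$
P\big(\widehat\Delta_m\le\epsilon\text{ for some even }m\in[M,n]\big)\le C\epsilon\sqrt{n/M}.
$$

*Proof.* It suffices to obtain the bound $C\epsilon\sqrt{n/K}$ for each block $m\in[K,2K)$ with $K=2^jM\le n$. We may assume $\epsilon\le1/64$ and, by Lemma 4.1, $K\le8n\epsilon$. Put $p=1/(8K)$, so that $np\ge1/(64\epsilon)\ge1$.

Condition on $\widehat\theta$. The $n-1$ nonzero gaps are then i.i.d. with a continuous law $Q$. Choose $x$ with $Q(0,2x]=p$, and let $N_1,N_2$ count the gaps in $[0,x]$ and $(x,2x]$. By Chebyshev's inequality, $N_1+N_2\le3np\le n/4$ except with probability at most $1/(np)\le64\epsilon$. When this bound holds, (4.1) at $a=mx$ gives, for every even $m$ in the block,
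$$
\widehat\Delta_m\ge\frac m2(1-3p)^m\,|S(x)^2-S(2x)|\ge\frac K{8n}\,\big|N_2-N_1+N_1^2/n\big| .
$$
So $\widehat\Delta_m\le\epsilon$ forces $|N_2-N_1+N_1^2/n|\le v$, where $v=8n\epsilon/K\ge1$. The function $y-y^2/n$ has slope at least $1/2$ on $[0,n/4]$. Hence, when either count is fixed, the other has at most $5v$ admissible values.

One of the two cells has $Q$-mass at least $p/2$. Condition on the count in the other cell, which may be taken to be at most $n/4$. The number of nonzero gaps in the chosen cell is then binomial, with at least $n/2$ trials and success probability in $[p/2,1/15]$. Its atoms are at most $C(np)^{-1/2}$. The admissible values therefore have probability at most $Cv(np)^{-1/2}\le C\epsilon\sqrt{n/K}$. ∎

*Proof of Theorem 2.1.* We may assume $r\le1/24$. Choose $G=G_\gamma$ with $d(L_n(P),G)\le2r$, and suppose that $\Delta_k\le r$ for some $k$ in the scheme under consideration. In the rest of the proof, $\widehat L$ and $\widehat\Delta$ refer to resampling with replacement.

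By Lemma 4.1, $d(\widehat L_k,G)\le6r$ and $2k\le n$. Squaring in (4.1) gives $d(\widehat L_{2k},G)\le12r$, and so
$$
\widehat\Delta_{2k}\le18r. \tag{4.3}
$$
Whichever scheme defines $m^*$, Lemma 4.1 now yields $\widehat\Delta_{m^*}\le\epsilon:=49\cdot18r$.

Apply Lemma 4.3 with $M=2tnr^2$. Outside an event of probability at most $Ct^{-1/2}$, both $m^*$ and $2k$ are less than $M$. By (4.1), Lemma 4.2 then applies with
$$
V(a)=1-\widehat L_{m^*/2}(a/\gamma),\qquad u=2k/m^*,\qquad w\le tnr^2 .
$$
It gives $d(\widehat L_{m^*},G)\le\epsilon+C\epsilon\,\omega(tnr^2)\le Ct\psi_n(r)$. Lemma 4.1 and the bound $d(L_n(P),G)\le2r$ complete the proof. ∎

**LEMMA 4.4.** *Let $P=P_\lambda$, with $\lambda$ and $\gamma$ taking values in $[1/2,3/2]$. Then, in both schemes,*
$$
E\,d(\widehat L_m,L_m(P))\le C\sqrt{m/n},\qquad 
d(L_m(P),G_\gamma)\le\sup_{x\ge0}\,m|\Lambda(x)-\gamma x|e^{-mx/2}.
$$

*Proof.* The second bound follows from $1-L_m(P;mx)=e^{-m\Lambda(x)}$.

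For the first, let $F_m$ be the empirical d.f. of the values of $T_m(\,\cdot\,;P)$ on all subsamples of size $m$. It is an average of empirical d.f.'s of $\lfloor n/m\rfloor$ independent copies of $T_m$ (Hoeffding (1963)). The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives, for any symmetric statistic,
$$
E\,d(F_m,L_m(P))\le C\sqrt{m/n}. \tag{4.4}
$$
Without replacement, $\widehat L_m(a)=F_m(a+m(\theta-\widehat\theta))$. The density of $L_m(P)$ is at most $3/2$, and $E(\theta-\widehat\theta)\le2/n$, so the shift contributes at most $3m/n$. Lemma 4.1 covers the other scheme. ∎

The lower bounds share one construction, with two scales. The perturbation at the small scale $h$ is the usual two-point device, as in Hall and Welsh (1984). The scale $H$ serves to make the oracle risk small under both hypotheses.

Fix $\theta=1$ and a $C^\infty$ function $\phi$ with $0\le\phi\le1$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $\lambda$ equal a constant $\gamma$ on $[0,b)$, where $b\le\infty$. For $\delta>0$ and $h=1/(16n\delta^2)\le H<b$, set
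$$
\lambda_1(x)=\lambda(x)+\delta\phi(x/H),\qquad \lambda_0(x)=\lambda_1(x)-\delta\phi(x/h). \tag{4.5}
$$
Assume that both functions take values in $[1/2,3/2]$, and put $P_i=P_{\lambda_i}$. Lemma 4.4 and the inequality $ye^{-y/4}\le2$ give
$$
\begin{aligned}
d(L_m(P_0),G_\gamma)&\le\min\{m\delta H,\ 2\delta e^{-mh/8}\}+2e^{-mb/4},\\
d(L_m(P_1),G_{\gamma+\delta})&\le2\delta e^{-mH/8}+2e^{-mb/4}.
\end{aligned}\tag{4.6}
$$
The Kullback–Leibler divergence of $P_0$ from $P_1$ equals
$$
\int e^{-\Lambda_0}\Big(\lambda_0\log\frac{\lambda_0}{\lambda_1}-\lambda_0+\lambda_1\Big)\le\int\frac{(\lambda_0-\lambda_1)^2}{\lambda_1}\le2\delta^2h=\frac1{8n}.
$$
By Pinsker's inequality, the laws of the two samples are within $1/4$ in total variation. Hence every estimator satisfies
$$
\max_{i=0,1}P_i\Big(d(\widetilde L,L_n(P_i))\ge\tfrac12d(L_n(P_0),L_n(P_1))\Big)\ge3/8 . \tag{4.7}
$$
Evaluation at $a=1$ shows that $d(G_\gamma,G_{\gamma+\delta})\ge\delta/5$. Finally, put $\delta_n=n^{-s/(2s+1)}$. If $H\le1$, then
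$$
\|\lambda_i-\lambda\|_s\le C\delta h^{-s}\le C(\delta/\delta_n)^{2s+1}. \tag{4.8}
$$

*Proof of Theorem 2.2.* Let $n^{-1/2}\le r'\le n^{-1/3}$. Use (4.5) with $\lambda\equiv1$, $b=\infty$ and
$$
R=\omega(nr'^2),\qquad H=1/R,\qquad\delta=Rr'=\psi_n(r').
$$
Then $h\le H\le1$ and $\delta\le\psi_n(n^{-1/3})\le3/\log n$. For large $n$ it follows that $e^{-nh/8}\le1/n$, and (4.6) gives $d(L_n(P_i),G_{1+i\delta})\le2\delta/n$. In particular,
$$
\varepsilon_n(P_i)\le r',\qquad d(L_n(P_0),L_n(P_1))\ge\delta/6 .
$$

Put $m_0=1$ and $m_1=\lceil8R\log(eR)\rceil$. Both are at most $9nr'^2$, and (4.6) gives $d(L_{m_i}(P_i),G_{1+i\delta})\le2r'$. By Lemma 4.4,
$$
\rho_n(P_i)\le Ar',\qquad i=0,1, \tag{4.9}
$$
with an absolute constant $A\ge1$.

Now take $r'=r/A$, which is admissible for $r\ge An^{-1/2}$. Then $P_0,P_1\in\mathcal P_n(r)$ and $\delta\ge\psi_n(r)/A^3$. The result follows from (4.7). ∎

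*Proof of Theorem 2.4.* Constants may depend on $s$ and $\eta$. Put $r_n=\delta_n/R_n$. Then $n^{-1/2}\ll r_n\ll n^{-1/3}$ and $nr_n^2=R_n\log n$, so
$$
\omega(nr_n^2)\asymp R_n,\qquad\psi_n(r_n)\asymp\delta_n. \tag{4.10}
$$

(i) Use the preceding construction with $r'=\kappa r_n$, where $0<\kappa<1$. Then $\delta\le C\kappa\delta_n$, and (4.8) shows that $P_0,P_1\in\mathcal H_s$ for a small fixed $\kappa$. By (4.9) and (4.10), $\delta\ge cR_n\rho_n(P_i)$. Apply (4.7).

(ii) Let $P=P_\lambda\in\mathcal H_s$, $\gamma=\lambda(0)$ and $\sigma=\min\{s,1\}>1/2$. Lemma 4.4 gives
$$
d(L_n(P),G_\gamma)\le Cn^{-\sigma}=o(n^{-1/2}).
$$
We first show that $\rho_n(P)\ge cn^{-1/2}$ for large $n$. Put $r_0=4\rho_n(P)+\varepsilon_n(P)$; we may assume $r_0\le1/24$. By Markov's inequality, (4.3) holds with $r=r_0$ and some $k\le n/2$ with probability at least $3/4$. Lemma 4.3 with $M=2$ gives $3/4\le Cr_0\sqrt n$, which proves the claim.

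Next we construct a pilot estimate. Given $\theta-\widehat\theta=y$, the nonzero gaps are i.i.d. with density
$$
f_y(z)=\lambda(y+z)e^{\Lambda(y)-\Lambda(y+z)},
$$
whose Hölder norm of order $s$ is bounded uniformly in $y$ and $P$. Estimate $f_y(0)=\lambda(y)$ using a bounded kernel of order $\lceil s\rceil-1$ supported on $[0,1]$, with bandwidth $n^{-1/(2s+1)}$. The bias and the standard deviation are at most $C\delta_n$ (Tsybakov (2009), Section 1.2). Moreover $E|\lambda(\theta-\widehat\theta)-\gamma|\le Cn^{-\sigma}$.

Truncate this estimate to $[1/2,3/2]$, and let $\widetilde G$ be the exponential d.f. with that rate. Then $E\,d(\widetilde G,L_n(P))\le C\delta_n$. So there is $B=B(s,\eta)$ such that
$$
d(\widetilde G,L_n(P))\le B\delta_n \tag{4.11}
$$
with probability at least $1-\eta/2$. Set $\widehat m=m^*$ if $d(\widehat L_{m^*},\widetilde G)\le2B\delta_n$. Otherwise let $\widehat m$ minimize $d(\widehat L_m,\widetilde G)$.

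Let $r$ be a sufficiently large constant multiple of $\rho_n(P)$, so that $r\ge\max\{n^{-1/2},\varepsilon_n(P)\}$. By Markov's inequality and Theorem 2.1, with probability at least $1-\eta/2$,
$$
\min_m\Delta_m\le r,\qquad\Delta_{m^*}\le C'\psi_n(r). \tag{4.12}
$$
Suppose that (4.11) and (4.12) hold. If $C'\psi_n(r)\le B\delta_n$, then $\widehat m=m^*$, and $r\le Cr_n$ by (4.10). Hence $\Delta_{\widehat m}\le C'r\,\omega(nr^2)\le CR_nr$. If $C'\psi_n(r)>B\delta_n$, then $r\ge cr_n$ by (4.10). In both branches of the definition of $\widehat m$ we then have $\Delta_{\widehat m}\le r+3B\delta_n\le CR_nr$. ∎

*Proof of Theorem 2.5.* Fix $\theta=1$. Let $\mathcal C_0$ be the set of functions $\lambda$ which are constant near zero and satisfy $\|\lambda-1\|_s<1/2$. Its closure $\mathcal C$ in $\|\cdot\|_s$ is a complete metric space. Let $O_n$ be the set of $\lambda\in\mathcal C$ for which (2.1) holds.

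By Scheffé's lemma, $\lambda\mapsto P_\lambda$ is continuous in total variation. For fixed $n$, therefore, $L_n(P_\lambda)$ and $\rho_n(P_\lambda)$ are continuous, and the probability in (2.1) is lower semicontinuous. Thus $O_n$ is open. By Baire's theorem it suffices to show that $\bigcup_{n\ge N}O_n$ is dense for every $N$.

Let $\lambda\in\mathcal C_0$ equal $\gamma$ on $[0,b)$, with $b<\infty$. Apply (4.5) with
$$
\delta=\delta_n(\log n)^{-1/4},\qquad R=n^{1/(6s+3)}(\log n)^{-5/6},\qquad H=1/(R\log n).
$$
For large $n$ the construction is admissible, and $\lambda_0,\lambda_1$ lie in $\mathcal C_0$ and tend to $\lambda$ by (4.8). By (4.6), $d(L_n(P_i),G_{\gamma+i\delta})=O(1/n)$.

Take $m_0=\lceil4b^{-1}\log n\rceil$ and $m_1=\lceil8H^{-1}\log n\rceil$. Then (4.6) and Lemma 4.4 give
$$
\rho_n(P_i)=O\big(\delta/R+\sqrt{R/n}\,\log n\big)=O(\delta/R).
$$
Since $n^{1/(6s+3)}/\log n=o(R)$, (4.7) shows that $\lambda_0$ or $\lambda_1$ belongs to $O_n$ for all large $n$. ∎

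We turn to the setting of Section 3, where constants may depend on $\alpha$. Since we resample with replacement, $\widehat L_m$ is defined for $m>n$ as well.

**LEMMA 4.5.** *There is $\bar m=\bar m(\alpha)$ such that for every $P$ on $(0,\infty)$, every even $m\in[\bar m,2n]$ and every $\epsilon\ge n^{-1/2}$,*
$$
P(\widehat\Delta_m\le\epsilon)\le C\epsilon\sqrt{n/m}.
$$

*Proof.* Put $\beta=2^{1/\alpha}>2$ and $u(z)=E(1-e^{-zX_1})$, and let $u_n(z)$ be the empirical version of $u(z)$. The function $g(y)=2e^{-y}-e^{-\beta y}-1$ satisfies $|g(y)|\le1-e^{-\beta y}$, and $g(y)\ge cy$ on some interval $[0,y_0]$ with $0<y_0\le1/(4\beta)$. It has exactly one positive zero and tends to $-1$ at infinity.

The Kolmogorov distance dominates differences of Laplace transforms. Hence $\widehat\Delta_m\ge|(1-u_n(z))^m-(1-u_n(\beta z))^{m/2}|$ for all $z>0$. Whenever $u_n(\beta z)\le1/(2m)$, this gives
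$$
\widehat\Delta_m\ge\frac m4|W(z)|,\qquad W(z)=\frac1n\sum_{i=1}^ng(zX_i)+u_n(z)^2. \tag{4.13}
$$
The choice $z=y_0/\sum X_i$ shows that $\widehat\Delta_m\ge cm/n$ for every sample. We may therefore assume $m\le Cn\epsilon$. We may also assume that $\epsilon$ is small, and discard events of probability $O(\epsilon)$.

Choose $z_1$ with $u(\beta z_1)=1/(4m)$, and put $z_2=z_1/\beta$. By Chebyshev's inequality, (4.13) applies at both points except with probability $4m/n=O(\epsilon)$. The functions $g(y)$ and $g(y/\beta)$ have no common positive zero, so
$$
1-e^{-\beta y}\le C_1g(y)+C_2\big(g(y)^2+g(y/\beta)^2\big),\qquad y\ge0 .
$$
Put $y=z_1X_1$ and take expectations. Then either $Eg(z_1X_1)\ge c/m$, or $Eg(zX_1)^2\ge c/m$ for some $z\in\{z_1,z_2\}$. Note also that $E|g(z_jX_1)|\le1/(4m)$ for $j=1,2$.

In the first case, Chebyshev's inequality gives $W(z_1)\ge c/(2m)$ except with probability $Cm/n=O(\epsilon)$. Then $\widehat\Delta_m\ge c/8>\epsilon$.

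In the second case, write
$$
W(z)=\frac1n\sum_{i=1}^n\zeta_i-u(z)^2+(u_n(z)-u(z))^2,\qquad \zeta_i=g(zX_i)+2u(z)(1-e^{-zX_i}).
$$
Here $|\zeta_i|\le2$, and $\operatorname{var}\zeta_i\ge c/m$ for $m\ge\bar m$. By Markov's inequality, $(u_n(z)-u(z))^2\le\epsilon/m$ except with probability $1/(n\epsilon)\le\epsilon$. Outside the discarded events, $\widehat\Delta_m\le\epsilon$ therefore confines $\sum\zeta_i$ to a fixed interval of length $9n\epsilon/m$. By the Berry–Esseen theorem, this has probability at most
$$
C(n\epsilon/m+1)\sqrt{m/n}\le C\epsilon\sqrt{n/m}. \qquad ∎
$$

*Proof of Theorem 3.1.* (i) Let $\mathcal DF$ be the law of $2^{-1/\alpha}(\xi+\xi')$, where $\xi,\xi'$ are independent with d.f. $F$. Then
$$
\mathcal D\widehat L_m=\widehat L_{2m},\qquad\mathcal DG_\gamma=G_\gamma,\qquad d(\mathcal DF,\mathcal DF')\le2d(F,F'). \tag{4.14}
$$
We may assume $t\ge\bar m$ and $tnr^3\le1$. Choose $G=G_\gamma$ within $2r$ of $L_n(P)$. If $\Delta_k\le r$, then $d(\widehat L_k,G)\le3r$ and $\widehat\Delta_{2k}\le9r$.

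Sum the bound of Lemma 4.5 over the powers of two in $[tnr^2,2n]$. Outside an event of probability $Ct^{-1/2}$, every power of two $m\le2n$ with $\widehat\Delta_m\le9r$ satisfies $m<tnr^2\le n$. Then $2k$ is a candidate for the rule, so $\widehat\Delta_{m^*}\le9r$, and $k,m^*<tnr^2$.

Let $M$ be the least power of two with $M\ge tnr^2$. By (4.14), $\widehat\Delta_{2m}\le2\widehat\Delta_m$, and summing gives $d(\widehat L_{m^*},\widehat L_M)\le9rM$. Also $d(\widehat L_M,G)\le3rM$. Hence $\Delta_{m^*}\le12rM+2r\le Ctnr^3$.

(ii) Fix an integer $J$ with $J>1/\eta$ and $2J(3a-1)>1$. Constants may depend on $J$. Replace $\phi$ by a bounded function, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, such that
$$
\int_0^\infty(1-\phi(x))\,x^{-j/\alpha}dx=0,\qquad j=1,\dots,J .
$$
This is possible because these powers are linearly independent on $(1/2,1)$. Put
$$
r'=r/\log n,\qquad R=(nr'^2)^{J/(J+1)},\qquad\delta=Rr',\qquad H=1/R,\qquad h=c_0/(n\delta^2).
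$$
Then $\delta\le n^{1-3a}\to0$, and $1/n\le h\le H$ for large $n$. Define $\lambda_0,\lambda_1$ by (4.5) with $\lambda\equiv1$. Let $P_i$ be the law of $\sum_jU_j^{-1/\alpha}$ for a Poisson process of intensity $\lambda_i$. The Kullback–Leibler divergence between the two processes is at most $\int(\lambda_0-\lambda_1)^2/\lambda_1\le C\delta^2h$. So (4.7) holds for a small constant $c_0$.

The law $L_m(P_i)$ corresponds in the same way to the intensity $\lambda_i(x/m)$. Its characteristic function is
$$
\exp\int_0^\infty\big(e^{\mathrm izx^{-1/\alpha}}-1\big)\lambda_i(x/m)\,dx ,
$$
and has modulus at most $e^{-c|z|^\alpha}$, as do those of $G_1$ and $G_{1+\delta}$. For $w\ge1$, Taylor's formula and the choice of $\phi$ give
$$
\Big|\int_0^\infty\big(e^{\mathrm izx^{-1/\alpha}}-1\big)(1-\phi(x/w))\,dx\Big|\le C|z|^{J+1}w^{1-(J+1)/\alpha}\le C|z|^{J+1}w^{-J}.
$$
By Fourier inversion,
$$
d(L_m(P_1),G_{1+\delta})\le C\delta(mH)^{-J}\quad(mH\ge1),\qquad d(L_n(P_0),G_1)\le C\delta(nh)^{-J}.
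$$
Since $(nh)^{-J}\le C\delta^{2J}\le C/n$, we obtain $d(L_n(P_i),G_{1+i\delta})\le C\delta/n$ for both $i$. A coupling of the Poisson processes also gives $d(L_1(P_0),G_1)\le\int|\lambda_0-1|\le Cr'$.

Let $m_0=1$, and let $m_1$ be the power of two in $[nr'^2,2nr'^2)$. Then $(m_1H)^{-J}\le1/R$, so $d(L_{m_i}(P_i),G_{1+i\delta})\le Cr'$ for both $i$. A resample of size $m$ repeats an index with probability at most $m^2/n$. Together with (4.4), this gives
$$
E_{P_i}d(\widehat L_{m_i},L_{m_i}(P_i))\le C\sqrt{m_i/n}+m_i^2/n\le Cr'.
$$
Thus $P_0,P_1\in\mathcal P_n(r)$ for large $n$.

Finally, $G_\gamma(x)=G_1(x\gamma^{-1/\alpha})$ and $G_1$ has a continuous density, so $d(G_1,G_{1+\delta})\ge c\delta$. Since $\delta/(n^{1-\eta}r^3)\to\infty$, the result follows from (4.7). ∎
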